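\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{In the Long Run: What Discretized Delays Can Achieve\\ with Timed Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timed reward machines (TRMs) let a reinforcement learning agent choose real-valued delays. The simplest way to learn with them is to restrict the delays to multiples of $1/\kappa$. We determine what this restriction costs on tasks that never end. Consider a finite Markov decision process and a deterministic TRM, with rational data, unit action durations and bounded delays, and let $g_\kappa$ be the optimal long-run average reward at resolution $\kappa$.

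We prove that $g_\kappa$ converges to a rational number $g_\infty$, which can be computed from the model in exponential time. This number is also the supremum over all policies that use finitely many delays. It can be strictly smaller than the real-time value and the value of the corner-point abstraction. Deciding whether some resolution achieves a given average reward is EXPTIME-complete.

We then prove a gap theorem for the speed of convergence. On each instance, the number of bits of timing precision needed to come within $\varepsilon$ of $g_\infty$ is either $O(\log(1/\varepsilon))$, or at least a positive power of $1/\varepsilon$ and at most $O(1/\varepsilon)$. Which case holds is decidable in exponential time. For every integer $j\ge1$, some instance has error asymptotic to $(\log_2\kappa)^{-j}$.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often meant to produce a controller that runs indefinitely. Reward machines~\cite{rm} specify history-dependent tasks for such a controller by finite automata. Roy, Majumdar, Raha, Parker and Kwiatkowska~\cite{trm} added clocks to them. In the resulting \emph{timed reward machines} (TRMs), the agent chooses a delay before each action, and its rewards depend on timing constraints.

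That work treats real-valued delays in two ways. \emph{Uniform discretization} allows only multiples of $1/\kappa$. The \emph{corner-point abstraction} keeps symbolic track of delays arbitrarily close to integers. It is offered as a way to avoid refining the grid, and it is analyzed over bounded horizons. Over an unbounded horizon, however, the two methods solve different problems.

\begin{example}\label{ex:gap}
We adapt an example of Cassez, Henzinger and Raskin~\cite{chr}. Actions $a$ and $b$ must alternate, starting with $a$. Each takes one time unit and pays $1$. Action $a$ requires $x=4$ and resets the clock $x$. Action $b$ requires $y>4$ and resets the clock $y$. A violation ends all rewards.

Completing $a$ at the times $4i$ and $b$ at the times $4i+2-2^{-i}$, for $i\ge1$, earns $1/2$ per time unit forever. The corner-point abstraction also reports $1/2$. On a grid, $b$ slips by at least $1/\kappa$ in each period and eventually collides with $a$. The long-run average is therefore $0$ at every resolution.
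\end{example}

A controller driven by a digital timer works on some grid. This raises two questions: how much can such a controller earn in the long run, and how precise must its timer be?

We answer both for finite Markov decision processes (MDPs) and deterministic TRMs with rational data. As in~\cite{trm}, actions take one time unit and delays are bounded (Section~\ref{sec:problem}). Guards may be strict or non-strict, and rewards may have either sign. Write $g_\kappa$ for the optimal long-run average reward at resolution $\kappa$. Logarithms have base $2$, and asymptotic constants depend on the instance.

\begin{itemize}
\item The values $g_\kappa$ converge to a rational number $g_\infty$ that is computable in exponential time, and $0\le g_\infty-g_\kappa=O(1/\log\kappa)$ (Theorem~\ref{thm:limit}). No other finite set of delays does better than $g_\infty$ (Proposition~\ref{prop:menu}).
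\item Deciding whether some $\kappa$ has $g_\kappa\ge\lambda$ is EXPTIME-complete. This includes the boundary case $\lambda=g_\infty$ (Theorem~\ref{thm:attain}).
\item The error $g_\infty-g_\kappa$ is either $O(\kappa^{-\alpha})$ for some $\alpha>0$, or at least an inverse power of $\log\kappa$. The two cases can be told apart in exponential time (Theorem~\ref{thm:gap}).
\item For every integer $j\ge1$, the rate $(\log\kappa)^{-j}$ occurs (Theorem~\ref{thm:rates}).
\end{itemize}

The proofs view a run at resolution $\kappa$ as $\kappa$ tokens that move through the corner-point abstraction and must keep all corners of the current region occupied (Section~\ref{sec:tokens}). We identify the actions that finitely many tokens can support forever, and show that any sequence of them can be undone, up to boundedly many tokens, in bounded expected time. This gives the limit (Section~\ref{sec:limit}). The gap theorem comes from following small tuples of tokens inside a large population (Section~\ref{sec:speed}).

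Our results concern the optimal values of a given model. They describe what a learner with finitely many delay actions can converge to. We make no claim about sample complexity.

\subsection{Related Work}

We summarize the closest work here. Section~\ref{sec:discussion} lists the techniques that we borrow.

\paragraph{Sampled Semantics of Timed Automata.}
Kr\v{c}\'al and Pel\'anek~\cite{kp} decide whether a timed automaton has an accepting infinite run at some sampling rate. Abdulla, Kr\v{c}\'al and Yi~\cite{aky} decide whether some rate preserves all untimed behaviors. These results involve neither probabilities nor rewards. When a controller must act at every tick against a timed opponent, the existence of a suitable rate is undecidable~\cite{chr}.

\paragraph{Digital Clocks and Corner Points.}
Integer time suffices for many properties of timed and probabilistic timed automata whose guards are non-strict~\cite{hmp,knps}. The corner-point abstraction computes optimal long-run ratios of non-probabilistic timed automata in dense time~\cite{bbl}. Example~\ref{ex:gap} shows that the dense-time value need not equal $g_\infty$. We know of no earlier algorithm for $g_\infty$ in a stochastic environment, and of no earlier classification of the speed of convergence.

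\section{Preliminaries and Background}

\subsection{Markov Decision Processes}

Each action of a finite MDP has a source state and finitely many \emph{outcomes}. Each outcome has a positive rational probability and a target state. A play stops if it meets a state without actions. A \emph{step} is an action together with an outcome, and a \emph{path} is a finite sequence of consecutive steps. Policies may randomize and use unbounded memory.

An \emph{end component} is a nonempty set of actions whose steps form a strongly connected graph. A random variable $Z$ has an \emph{exponential tail} if $\Pr(Z>t)\le Ce^{-\beta t}$ for some $C,\beta>0$. We use two standard facts~\cite{dealfaro,puterman}.

\begin{description}
\item[(F1)] On almost every infinite play, the actions taken infinitely often form an end component. The number of steps whose action lies in no end component has an exponential tail, uniformly over policies.
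\item[(F2)] If the actions of an end component are chosen uniformly at random, the time needed to traverse a given path of that component has an exponential tail.
\end{description}

\subsection{Long-Run Average Reward}

Let each action $e$ have a rational reward $r(e)$ and a rational duration $\tau(e)\ge1$. Write $R_t$ and $D_t$ for the total reward and duration of the first $t$ steps. The \emph{gain} of a policy is $\E[\liminf_t R_t/D_t]$. In a finite MDP in which every state has an action, some deterministic memoryless policy maximizes the gain.

For an end component $K$, let $g(K)$ be the least number for which some function $b$ on its states satisfies
\[
\operatorname{slack}(e):=b(\text{source of }e)-\E\, b(\text{target of }e)-r(e)+g(K)\tau(e)\ \ge\ 0
\qquad\text{for all }e\in K.
\]
This is a linear program, and we fix a rational solution. Actions with zero slack are \emph{tight}. An optimal dual solution is a stationary flow supported on tight actions, so the tight actions contain an end component.

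Consider the plays that eventually use only actions of $K$. On almost all of them, telescoping and the strong law for martingales give
\begin{equation}\label{eq:slack}
R_t-g(K)D_t=-\sum_{i<t,\ e_i\in K}\operatorname{slack}(e_i)+o(t).
\end{equation}

\section{Problem Formulation}\label{sec:problem}

\paragraph{Timed reward machines.}
The environment is a finite MDP with states $S$, an initial state, and actions $A$ available in every state. Each transition $(s,a,s')$ has a label. A TRM has a finite set $U$ of states, an initial state and a finite set $X$ of clocks, which start at $0$. Each of its transitions carries a label, a guard, a set of clocks to reset, and a rational reward that may depend on $(s,a,s')$. A guard is a conjunction of comparisons $x\bowtie c$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $c\in\mathbb N$. Waiting earns a rational rate $\rho(u,s)$.

An integer $M$ bounds both the guard constants and the delays. Numbers are written in binary. The TRM is deterministic. If no transition is enabled, or the task terminates, it enters a sink with zero rewards.

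In configuration $(s,u,v)$, the agent picks an action $a$ and a delay $d\in[0,M]$. The step lasts $d+1$. The environment draws $s'$, and the TRM takes the transition enabled by the resulting label and the valuation $v+d+1$. The agent receives $d\,\rho(u,s)$ plus the transition reward. We replace the latter by its expectation over $s'$, which almost surely changes $R_t$ by $o(t)$.

\paragraph{Discretized policies.}
A \emph{$\kappa$-policy} uses only delays in $\frac1\kappa\mathbb N$. Let $g_\kappa$ be the optimal gain of a $\kappa$-policy. For fixed $\kappa$ the product of environment and TRM is a finite semi-Markov decision process. Hence $g_\kappa$ is also the limit, as $\gamma\to1$, of $1-\gamma$ times the optimal infinite-horizon discounted value on that grid.

\begin{problem}
Given an environment and a TRM, compute $g_\infty:=\sup_\kappa g_\kappa$, decide whether it is attained, and determine how fast $g_\kappa$ approaches it.
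\end{problem}

Uniform grids are as good as any other way of discretizing the delays.

\begin{proposition}\label{prop:menu}
A policy whose delays come from a finite set $\Delta\subset[0,M]$ has gain at most $g_\infty$.
\end{proposition}

\begin{proof}
Every clock value tested by a guard is a sum of terms $d+1$ with $d\in\Delta$. A sum of more than $M$ terms exceeds $M$. Record how each shorter sum compares with $0,\dots,M$, and add the conditions $0\le d\le M$. This is a finite system of rational linear equations and inequalities in the elements of $\Delta$. It therefore has a rational solution within any distance $\eta>0$ of the given one.

Simulate the policy, but execute the rational delays. This is a $\kappa$-policy for some $\kappa$, and the TRM takes the same transitions. Each reward and duration changes by $O(\eta)$, and so does the gain.
\end{proof}

\section{The Discretized Setting}\label{sec:tokens}

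\subsection{Regions, Cells and Tokens}

Put $k=|X|+1$. A \emph{cell MDP} is a finite MDP with the following extra structure.
\begin{itemize}
\item Each state has a nonempty, cyclically ordered set of at most $k$ \emph{cells}. An \emph{arc} is a nonempty set of consecutive cells.
\item Each action cuts the cells of its source into \emph{pieces}. At most one cell is cut in two, and every other cell is a single piece.
\item Each outcome maps the pieces onto the cells of its target.
\end{itemize}
A cell $c'$ \emph{descends} from $c$ in a step, and $c$ is an \emph{ancestor} of $c'$, if some piece of $c$ is mapped to $c'$. These relations are composed along paths. We require that the ancestors of an arc form an arc.

For a cell MDP $\B$, let $\B[N]$ be the cell MDP obtained by adding $N$ numbered \emph{tokens}. A state also assigns a cell to each token. An action also assigns to each token a piece of its cell. An outcome carries the tokens along with their pieces.

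An action of $\B[N]$ is \emph{covering} if every piece receives a token. A policy or an end component is covering if all its actions are. To \emph{halve} a set of tokens is to divide those in the cut cell as evenly as possible between its two pieces. If each cell holds at least $h2^t$ tokens of the set, halving keeps at least $h$ of them on each piece for $t$ steps.

\paragraph{The region MDP.}
On the circle $\mathbb R/\mathbb Z$, mark $0$ and the fractional parts of all clocks. A \emph{region} records $s$, $u$, the numbers $\min(\lfloor v(x)\rfloor,M+1)$, and the order and coincidences of these marks. This slightly refines the usual regions~\cite{ad}. The cells of a region are the open intervals between consecutive marks.

Write a delay as $d=n-z$, where $n$ is an integer and $z\in(0,1]$. A \emph{region action} specifies $a$, $n$, and the mark or cell in which $z$ lies, subject to $0\le d\le M$. Its pieces arise by adding $z$ as a mark. We have
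\[
v(x)+d+1=\lfloor v(x)\rfloor+n+1+(\operatorname{frac}v(x)-z).
\]
So the region, the region action and $s'$ determine the TRM transition and the next region.

The step rotates the circle by $-z$, which makes $z$ the new mark $0$. It then erases every other mark that no longer belongs to a clock. Each new cell is thus formed from consecutive pieces. An arc of new cells spans a connected part of the circle, so its ancestors form an arc.

We obtain a cell MDP $\Reg$ of exponential size. Its initial region $q_0$ has one cell. The delay $0$ cuts no cell, so a covering action is available whenever all cells are occupied.

A piece $p$ has the \emph{corner delay} $d(p)=n-1$ if $p\subseteq(0,z)$, and $d(p)=n$ otherwise. A token placed on $p$ receives the duration $d(p)+1$, and the reward $d(p)\rho(u,s)$ plus the expected transition reward. Let $R^j_t$ and $D^j_t$ be the totals of token $j$. The one-token MDP $\Reg[1]$ is our version of the corner-point abstraction: a corner of a region gives the whole circle to one cell.

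\begin{lemma}\label{lem:tokens}
\begin{enumerate}
\item[(a)] Every $\kappa$-policy induces a covering policy of $\Reg[\kappa]$ with $R_t=\frac1\kappa\sum_jR^j_t$ and $|D^j_t-D_t|<1$ for all $j$ and $t$.
\item[(b)] Every covering policy of $\Reg[\kappa]$ from $q_0$ induces a $\kappa$-policy with $R_t=\frac1\kappa\sum_jR^j_t$ and $D_t=\frac1\kappa\sum_jD^j_t$.
\end{enumerate}
Both translations preserve the region actions.
\end{lemma}

\begin{proof}
Writing $|p|$ for length, we have $d=\sum_p|p|\,d(p)$. So the reward and duration of a step are the averages over the tokens whenever each piece $p$ holds exactly $\kappa|p|$ tokens.

For (a), put the tokens at the midpoints of the $\kappa$ grid intervals, and let them rotate with the circle. All marks are grid points, so each piece holds $\kappa|p|\ge1$ tokens. A token at $y\in(0,1)$ moves to $y'=y-z+[y<z]$. Its corner delay is $n-[y<z]=d+y-y'$. Summing over the steps bounds $|D^j_t-D_t|$.

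For (b), keep the length of each cell equal to its number of tokens divided by $\kappa$. When a cell is cut, both pieces receive tokens. Hence there is a grid point $z$ strictly inside the cell that gives both pieces the required lengths.
\end{proof}

\subsection{Sustainable Actions}

An action of a cell MDP $\B$ is \emph{sustainable} if it occurs in a covering end component of $\B[N]$ for some $N$. The definition puts no bound on $N$, but the property is decidable.

\begin{lemma}\label{lem:game}
Let $\B$ be a cell MDP, $q$ a state and $F$ a set of actions. One can decide in time $(2|\B|)^{\mathrm{poly}(k)}$ whether, for some $N$ and some placement of $N$ tokens at $q$, a covering policy almost surely takes actions of $F$ infinitely often.
\end{lemma}

\begin{proof}
A \emph{trail} of a play is a sequence of arcs $I_0,I_1,\dots$ in which $I_t$ is the set of ancestors of $I_{t+1}$ in step $t$. It \emph{leaks} in step $t$ if a piece of a cell of $I_t$ is mapped outside $I_{t+1}$. Tokens can leave a trail but never enter it.

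Consider the following game from $q$. The agent picks an action and names one of its outcomes as a \emph{hint}. An opponent then picks the outcome. The agent wins if the play is infinite and
\begin{enumerate}
\item[(i)] no trail leaks infinitely often, and
\item[(ii)] infinitely often, the action lies in $F$ or the opponent departs from the hint.
\end{enumerate}
A nondeterministic B\"uchi automaton with $O(k^2)$ states recognizes the infinite losing plays. It guesses a trail or a time after which (ii) fails. Determinization gives a parity automaton with $2^{\mathrm{poly}(k)}$ states and $O(k^2)$ priorities~\cite{piterman}. Hence the game can be solved within the stated time, and the winner has a finite-memory strategy~\cite{zielonka}. We show that the agent wins exactly when the required policy exists.

Suppose that the policy exists. The agent maintains a history of $\B[N]$ that has positive probability under it. It selects a finite continuation of positive probability that ends with an action of $F$, and plays and hints this continuation. It selects a new one when the continuation is completed or the opponent departs from it. This ensures (ii). Every leak removes a token from the trail, so (i) holds too.

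Conversely, fix a finite-memory winning strategy. Let $G$ be the finite graph of its reachable pairs of state and memory. By (ii), following the hints from any vertex leads to $F$. So under random outcomes, $F$ is almost surely taken infinitely often.

It remains to supply tokens. Form the graph of pairs $(v,I)$, where $v\in G$ and $I$ is an arc at $v$. It has an edge from $(v,I)$ to $(v',I')$ for each step from $v$ to $v'$ in which $I$ is the set of ancestors of $I'$. Let $\nu$ be its number of vertices. No leaking edge lies on a cycle, because the opponent could reach that cycle and repeat it, violating (i). So every path has fewer than $\nu$ leaking edges.

Start with $2^{\nu+1}$ tokens in each cell, and halve them. Fix a cell at some time and follow its sets of ancestors from time $0$. Their token count $h$ is unchanged in a step that does not leak. After a leaking step it is at least $\lfloor h/2\rfloor$, since only one piece of the cut cell is lost. Every cell therefore always holds at least two tokens, and every piece holds at least one.
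\end{proof}

By (F1) and (F2), an action $e$ is sustainable exactly when Lemma~\ref{lem:game} answers yes for its source and $F=\{e\}$. So the sustainable actions of $\Reg$ can be computed in exponential time. They depend on the transition probabilities only through their support.

\subsection{Undoing Steps}

\begin{lemma}\label{lem:undo}
There are constants $h$ and $\Lambda$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\pi$ be a path of sustainable actions of $\Reg$ from $q$ to $q'$. There is a path $\bar\pi$ of at most $\Lambda$ sustainable actions from $q'$ to $q$ such that, whenever $c'$ descends from $c$ along $\pi$, the cell $c$ descends from $c'$ along $\bar\pi$.
\item[(b)] Suppose that a sustainable action is taken with at least $h$ tokens on each piece. After any outcome, the agent can restore the previous region and the previous cell of every token, using covering sustainable actions. The time needed has an exponential tail, uniformly in the number of tokens.
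\end{enumerate}
\end{lemma}

\begin{proof}
For each sustainable $e$, fix a covering end component $E_e$ and an action $\hat e$ of $E_e$ that projects to $e$. Call the tokens of $E_e$ \emph{virtual}, and let $h$ bound their number for all $e$. All region actions used in $E_e$ are sustainable.

(a) First let $\pi$ be a single step with action $e$. After the corresponding outcome of $\hat e$, some path of $E_e$ returns to the source of $\hat e$. Suppose that $c'$ descends from $c$ through a piece $p$. Then $\hat e$ puts a virtual token on $p$, and the return path carries this token from $c'$ to $c$.

For a longer $\pi$, concatenate the return paths in reverse order. The requirement on $\bar\pi$ depends only on $q$, $q'$ and the descent relation of $\pi$. There are finitely many such triples, so the length of $\bar\pi$ can be bounded.

(b) Assign each real token to a virtual token that $\hat e$ puts on the same piece. Do this so that every virtual token is assigned at least one real token. A real token and its virtual token come from the same cell, because each piece belongs to a single cell.

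Now play uniformly at random in $E_e$ until the source of $\hat e$ is reached, and let each real token copy its virtual token. All these actions are covering. At the end every token is back in its previous cell. The time bound is (F2).
\end{proof}

Undoing a long path step by step takes a long time. The next lemma removes this dependence on the length. Put $H=h2^\Lambda$.

\begin{lemma}[Recovery]\label{lem:recover}
Suppose that tokens start in a region $q$, and call their starting cells their homes. Suppose that they then move along any path of sustainable actions, after which each cell holds at least $H$ tokens. Using covering sustainable actions, the agent can return to $q$ with all but at most $kH$ tokens at home. The time needed has an exponential tail, uniformly in the path and the number of tokens.
\end{lemma}

\begin{proof}
Let $\pi$ be the path, and take $\bar\pi$ from Lemma~\ref{lem:undo}(a). Designate $H$ tokens in each cell as helpers. Every other token has a route along $\bar\pi$ to its home.

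Attempt to traverse $\bar\pi$, halving the helpers and sending the other tokens along their routes. Each piece then holds at least $h$ helpers. If an outcome differs from the one in $\bar\pi$, undo the steps of this attempt in reverse order by Lemma~\ref{lem:undo}(b), and try again.

Each attempt succeeds with probability at least $p_{\min}^\Lambda$, where $p_{\min}$ is the least outcome probability. It involves at most $\Lambda$ steps and at most $\Lambda$ undo operations. This gives the tail bound. After the successful attempt, only helpers can be away from home.
\end{proof}

\section{The Limit of Uniform Discretization}\label{sec:limit}

\subsection{A Finite Abstraction}

Restrict the corner MDP $\Reg[1]$ to the actions whose region action is sustainable, and to their source states. By Lemma~\ref{lem:undo}(a), every remaining step lies on a cycle. The restricted MDP is therefore a disjoint union of maximal end components. We call them \emph{classes}.

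Let $f$ assign a number to each class. In the \emph{stopping problem} for $f$, the agent moves in the full corner MDP. It must almost surely stop in some class $K$, where it receives $f(K)$. This is possible from every state: add tokens to occupy all cells, play zero delays, and apply (F1).

After adding a constant to make $f$ positive, this is a weighted reachability problem. Its value $w_f$ is thus given by a linear program and attained by a deterministic memoryless policy. We have $w_f\ge f(K)$ on each class $K$, and $w_f$ is a supermartingale under every policy. Write $w$ for the value when $f(K)=g(K)$, and $x_0$ for the initial corner.

\begin{lemma}\label{lem:upper}
Equip a $\kappa$-policy with the tokens of Lemma~\ref{lem:tokens}(a). Almost surely, each token $j$ eventually uses only actions of one class $K^j$. If almost surely $\limsup_tR^j_t/D^j_t\le f(K^j)$ for every $j$, then the gain of the policy is at most $w_f(x_0)$. In particular, $g_\kappa\le w(x_0)$.
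\end{lemma}

\begin{proof}
By (F1) in $\Reg[\kappa]$, the play eventually stays in a covering end component. From then on all region actions are sustainable, which proves the first claim.

Let $x^j_t$ be the corner occupied by token $j$. Since $|D^j_t-D_t|<1$, the gain is at most the average over $j$ of the first term in
\begin{equation}\label{eq:chain}
\E\Big[\limsup_t R^j_t/D^j_t\Big]\ \le\ \E f(K^j)\ \le\ \E\Big[\lim_t w_f(x^j_t)\Big]\ \le\ w_f(x_0).
\end{equation}
The last inequality holds because $w_f(x^j_t)$ is a bounded supermartingale. For $f(K)=g(K)$, the hypothesis follows from~\eqref{eq:slack}.
\end{proof}

For the converse, most tokens will follow an optimal corner play, while a few keep the pieces covered. Let $K^=$ be the cell MDP formed by the states and tight actions of a class $K$. Its cells and pieces are those of the underlying regions and region actions.

A \emph{work phase of length $T$ with budget $n$} for $K$ is a covering policy over $K^=$ with these properties:
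\begin{itemize}
\item It starts with $n$ tokens in each cell, at an \emph{anchor} state $x_K$ that does not depend on $n$.
\item It stops within $T$ steps, with at least $H$ tokens in each cell.
\item It makes all $T$ steps with probability at least $1/2$.
\end{itemize}

\begin{lemma}\label{lem:lower}
Suppose that an optimal memoryless policy for the stopping problem stops only in classes that have work phases of length $T(n)\ge1$ for all large budgets $n$. Then, for some $\beta>0$,
\[
g_\kappa\ \ge\ w(x_0)-O\big(1/T(\lfloor\kappa^{1/5}\rfloor)+\kappa^{-\beta}\big).
\]
\end{lemma}

\begin{proof}
We build a covering policy of $\Reg[\kappa]$ for large $\kappa$ and apply Lemma~\ref{lem:tokens}(b). Call $\lfloor\sqrt\kappa\rfloor$ of the tokens \emph{spacers} and the rest the \emph{bulk}. Put $n=\lfloor\kappa^{1/5}\rfloor$ and $T=T(n)$.

\emph{Approach.} The bulk follows the stopping policy. When that policy stops in a class $K$, the bulk moves uniformly at random in $K$ until it reaches $x_K$. Meanwhile the spacers are halved.

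The length of this approach has an exponential tail. So it exceeds $\lfloor\frac14\log\kappa\rfloor$ with probability $O(\kappa^{-\beta})$, for some $\beta\in(0,1/2]$. If the anchor has not been reached by then, play zero delays forever. Otherwise each cell still holds at least $\kappa^{1/4}-2$ spacers. Declare the current cells to be the homes.

\emph{Cycles.} Now alternate work phases and recoveries. At the start of each cycle, the region is that of $x_K$, and at most $kH$ tokens are away from home. So every cell contains $n$ spacers with which to run the work phase. The bulk tokens that are at home follow its play in $K^=$, and all remaining tokens move arbitrarily.

When the work phase stops, apply Lemma~\ref{lem:recover} to the whole path since the homes were declared. This restores the conditions for the next cycle.

\emph{Gain.} Consider $R_t-g(K)D_t$. A recovery step changes it by $O(1)$. In a work step, its increment is within $O(\kappa^{-1/2})$ of the increment for the corner action of the bulk. That action is tight. Over a work phase, these corner increments therefore sum to $O(1)$ plus bounded martingale differences.

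Given the past, a work phase has expected length at least $T/2$, and the length of a recovery has bounded first and second moments. By the strong law for martingales, the first $t$ steps almost surely contain $O(t/T)+o(t)$ cycles and $O(t/T)+o(t)$ recovery steps. Since $D_t\ge t$, almost surely
\[
\liminf_t R_t/D_t\ \ge\ g(K)-O(1/T+\kappa^{-1/2}).
\]
Taking expectations over the approach proves the lemma.
\end{proof}

\begin{theorem}\label{thm:limit}
For every environment and TRM as in Section~\ref{sec:problem}, we have $g_\infty=w(x_0)$ and
\[
0\le g_\infty-g_\kappa=O(1/\log\kappa).
\]
The number $g_\infty$ is rational and computable in exponential time.
\end{theorem}

\begin{proof}
Every class contains an end component of tight actions. Choose the anchor in it, stay in it, and halve the tokens. This is a work phase of length $\lfloor\log(n/H)\rfloor$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} now give $w(x_0)-O(1/\log\kappa)\le g_\kappa\le w(x_0)$.

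Lemma~\ref{lem:game} computes the classes. The numbers $g(K)$ and the function $w$ then come from rational linear programs of exponential size.
\end{proof}

\subsection{Attaining the Limit}

\begin{theorem}\label{thm:attain}
It is decidable in exponential time whether $g_\kappa=g_\infty$ for some $\kappa$. If so, equality holds for all large $\kappa$. Given also a rational $\lambda$, deciding whether $g_\kappa\ge\lambda$ for some $\kappa$ is EXPTIME-complete.
\end{theorem}

\begin{proof}
A region action has one corner action for each of its pieces. Call it \emph{conserving} if all these corner actions preserve $w$ in expectation. Call it \emph{perfect} if it is conserving and sustainable, and each of its corner actions is tight and lies in a class $K$ on which $w=g(K)$. Note that $w$ is constant on each class, since its minimum on a class passes to all successors.

Let $Q$ be the set of regions that occur in covering end components made of perfect actions. We claim that $g_\infty$ is attained if and only if
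\begin{quote}
$(*)$\quad for some $N$, a covering policy of $\Reg[N]$ almost surely reaches $Q$ from $q_0$, using only conserving actions.
\end{quote}

Suppose that $g_\kappa=w(x_0)$. Take an optimal memoryless $\kappa$-policy. Together with the tokens of Lemma~\ref{lem:tokens}(a), it forms a finite Markov chain. For every token, all inequalities in~\eqref{eq:chain} must be equalities.

The last equality shows that each corner action taken with positive probability preserves $w$. The middle one shows that $w=g(K^j)$ on $K^j$. Actions in a bottom strongly connected component of the chain have positive frequency. So the first equality and~\eqref{eq:slack} show that their corner actions are tight. Every piece carries a token. Hence all region actions used are conserving, and those in bottom components are perfect. This gives $(*)$.

Conversely, assume $(*)$. For each region of $Q$, fix a covering end component of perfect actions through it. Let $N'$ bound their numbers of tokens. For $\kappa\ge NN'$, represent each of the $N$ tokens by at least $N'$ real tokens. On reaching $Q$, each cell holds enough tokens to enter the chosen end component. Stay in it, letting each surplus token copy a token from its cell.

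Translate this policy by Lemma~\ref{lem:tokens}(b), and then equip the result with the tokens of Lemma~\ref{lem:tokens}(a). The region actions are unchanged. So each $w(x^j_t)$ is a martingale with limit $g(K^j)$, and $R^j_t/D^j_t\to g(K^j)$ by~\eqref{eq:slack}. The gain is therefore $w(x_0)$. This proves the claim and the assertion about large $\kappa$.

Lemma~\ref{lem:game}, applied to the perfect actions, computes $Q$. To decide $(*)$, keep only the conserving actions. Replace the actions at each region of $Q$ by a loop that fixes all cells. Apply Lemma~\ref{lem:game} at $q_0$, with $F$ the set of these loops. Finally, some $g_\kappa$ is at least $\lambda$ exactly when $\lambda<g_\infty$, or $\lambda=g_\infty$ and the limit is attained.

For hardness we use countdown games. Such a game has a graph with positive integer edge weights and a target $C$, written in binary. One player picks the weight of an outgoing edge, and the other picks an outgoing edge of that weight. Deciding whether the first player can force the total to equal $C$ is EXPTIME-complete~\cite{jls}.

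Let the actions be the weights, and let the environment choose uniformly among the matching edges. One clock checks that each step lasts exactly its weight. A second clock measures the total time. If it equals $C$ after a legal move, the TRM enters a state that pays $1$ per action forever. Illegal moves and totals above $C$ lead to the sink, and there are no other rewards. The game lasts at most $C$ moves. Hence, for every $\kappa$, we have $g_\kappa\ge1$ exactly when the first player wins.
\end{proof}

\section{The Speed of Convergence}\label{sec:speed}

The error is governed by how long the tokens can cover a play of tight actions. Halving achieves a logarithmic time. We show that the best possible time is either at most polylogarithmic, or at least a positive power of the number of tokens.

\subsection{A Gap Theorem}

A set of cells \emph{spreads} along a path if every cell at the end of the path descends from one of its members. It then also spreads along every extension, because every cell has an ancestor. An end component of $\B[m]$ is \emph{spreading} if it contains a path along which the set of initially occupied cells spreads.

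If $\B[m]$ has a spreading end component, then so does $\B[m']$ for all $m'\ge m$, since extra tokens can copy the first. Call a class $K$ \emph{fast} if $K^=[k2^k]$ has a spreading end component, and \emph{slow} otherwise.

\begin{lemma}\label{lem:fast}
A fast class has work phases of length $\lfloor n^\alpha\rfloor$, for some $\alpha>0$ and all large budgets $n$.
\end{lemma}

\begin{proof}
Put $m=k2^k$. Let $E$ be a spreading end component of $K^=[m]$, with a nonempty witnessing path $\pi$. Start at the first state of $\pi$, whose projection to $K^=$ is the anchor. Choose actions of $E$ uniformly at random.

Given $T\ge2$, fact (F2) and a union bound provide $\ell=O(\log T)$ with the following property. With probability at least $1/2$, every $\ell$ consecutive steps among the first $T$ contain a traversal of $\pi$.

Put $B=H2^{\ell+1}$. Represent each of the $m$ tokens of $E$ by a packet of $TB$ real tokens. In addition, declare $B$ tokens in each cell \emph{free}. Other tokens move arbitrarily. At each time, stop if $T$ steps have been made or some cell holds fewer than $2H$ free tokens. Otherwise, let each packet release $B$ tokens as free, and make the next step, halving the free tokens.

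Every step puts at least $H$ free tokens on each piece. So the policy is covering, and it stops with at least $H$ tokens in each cell.

The initial free tokens prevent an early stop up to time $\ell$. At a later time, suppose that $\pi$ was traversed within the last $\ell$ steps. Then every cell descends, within $\ell$ steps, from a cell in which a packet released $B$ tokens. So it holds at least $B2^{-\ell}=2H$ free tokens. All $T$ steps are thus made with probability at least $1/2$. The budget needed is $(mT+1)B=T^{O(1)}$.
\end{proof}

The converse is the main step. A covering play need not keep any fixed small set of tokens useful throughout. We therefore choose a tuple of tokens in hindsight and pay for this choice by a union bound.

\begin{lemma}\label{lem:slow}
Let $\B$ be a cell MDP such that $\B[k2^k]$ has no spreading end component. There is a constant $C$ with the following property. For every $N\ge2$, every starting state of $\B[N]$ and every policy, the probability of beginning with $\lceil C(\log N)^{2^{k+1}}\rceil$ covering steps is at most $1/2$.
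\end{lemma}

\begin{proof}
Let $\mu(\B)$ be the maximum, over all paths of $\B$, of the number of sets that spread along the path. Then $1\le\mu(\B)\le2^k$. We prove the following statement by induction on $\mu=\mu(\B)$:
\begin{quote}
If $\B[k\mu]$ has no spreading end component, then the conclusion holds with exponent $2\mu$.
\end{quote}
This implies the lemma.

Let $W$ be the set of states of $\B[k]$ from which some path leads to a state in which the $k$ tokens occupy all cells. Each end component of $\B[k]$ lies inside $W$ or is disjoint from it.

\emph{The measure decreases inside $W$.} Let $E$ be an end component inside $W$, viewed as a cell MDP. Clearly $\mu(E)\le\mu$. Suppose that $\mu$ sets spread along some path $\pi$ of $E$, and let $I$ be the set of cells occupied at its start. Since $\pi$ ends in $W$, it has an extension $\pi\pi'$ in $\B[k]$ at whose end all cells are occupied. So $I$ spreads along $\pi\pi'$.

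Every set that spreads along $\pi$ also spreads along $\pi\pi'$. By the maximality of $\mu$, no other set does. Hence $I$ already spreads along $\pi$, and $E$ is spreading. This contradicts the hypothesis, so $\mu(E)<\mu$. In particular, no such $E$ exists when $\mu=1$.

A spreading end component of $E[k\mu(E)]$ would also be one of $\B[k+k\mu(E)]$, where $k+k\mu(E)\le k\mu$. So there is none, and the induction hypothesis applies to $E$. Choose an integer $T'=O((\log N)^{2\mu-2})$ that serves as the bound for all such $E$, with $T'=1$ if there are none. The bound holds from every state. So, given any history, the probability of $\ell T'$ further covering steps in $E[N]$ is at most $2^{-\ell}$.

\emph{All tuples at once.} Put $T=\lceil C(\log N)^{2\mu}\rceil$ and $\ell=\lceil\log(4TN^k)\rceil$. Each of the $N^k$ tuples $J$ of $k$ tokens, with repetitions allowed, traces a play of $\B[k]$. Call a step \emph{transient for $J$} if its action lies in no end component of $\B[k]$. For a suitable constant $C_1$, each of the following events has probability at least $3/4$.
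\begin{enumerate}
\item[(i)] Every tuple has at most $C_1\log N$ transient steps.
\item[(ii)] For no tuple $J$ and time $t<T$ are the $\ell T'$ steps from time $t$ all covering, with $J$ using only actions of one maximal end component inside $W$.
\end{enumerate}
For (i), use (F1) and a union bound over tuples. For (ii), observe that while $J$ uses actions of $E$, the whole population traces a play of $E[N]$. A union bound over tuples and times gives failure probability at most $TN^k2^{-\ell}\le1/4$.

Suppose that both events occur and the first $T$ steps are covering. Then some tuple $J$ occupies all cells at time $T$. This tuple was in $W$ at all earlier times. Between its transient steps it stays in a single maximal end component, which lies inside $W$. Therefore
\[
T\ <\ (C_1\log N+1)\,\ell\,T'\ \le\ C_2\,(1+\log C)\,(\log N)^{2\mu},
\]
where $C_2$ depends on neither $N$ nor $C\ge1$. This is false for large $C$. So with probability at least $1/2$, the play does not begin with $T$ covering steps.
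\end{proof}

\begin{theorem}\label{thm:gap}
For every environment and TRM as in Section~\ref{sec:problem}, exactly one of the following holds as $\kappa\to\infty$:
\begin{enumerate}
\item[(a)] $g_\infty-g_\kappa=O(\kappa^{-\alpha})$ for some $\alpha>0$;
\item[(b)] $g_\infty-g_\kappa=\Omega\big((\log\kappa)^{-2^{|X|+2}}\big)$.
\end{enumerate}
It is decidable in exponential time which one holds.
\end{theorem}

\begin{proof}
Ask whether, in the corner MDP, actions that preserve $w$ in expectation can lead almost surely from $x_0$ to fast classes $K$ on which $w=g(K)$.

If they can, a memoryless policy does so, and it is optimal for the stopping problem. Lemmas~\ref{lem:lower} and~\ref{lem:fast} give (a).

Suppose that they cannot. Then every deterministic memoryless stopping policy is suboptimal or stops in a slow class with positive probability. Put $f_\eta(K)=g(K)-\eta$ on slow classes and $f_\eta(K)=g(K)$ on fast ones. There are finitely many such policies. So there is $\delta>0$ with
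\[
w_{f_\eta}(x_0)\le w(x_0)-\delta\eta\qquad\text{for all small }\eta>0.
\]

Now fix a $\kappa$-policy, one of its tokens $j$, and a slow class $K$. Cut the play into blocks of $T=\lceil C(\log\kappa)^{2^{k+1}}\rceil$ steps, where $C$ serves for all slow classes in Lemma~\ref{lem:slow}. While token $j$ takes tight actions of $K$, the population traces a covering play of $K^=[\kappa]$. Given the past, this happens throughout a block with probability at most $1/2$.

By the strong law, almost surely the upper density of such blocks is at most $1/2$. If $K^j=K$, every other sufficiently late block contains an action with positive slack. Durations are at most $M+1$. So~\eqref{eq:slack} gives
\[
\limsup_t R^j_t/D^j_t\le g(K)-\eta,\qquad \eta=\Omega(1/T),
\]
with $\eta$ independent of the policy. Lemma~\ref{lem:upper}, applied to $f_\eta$, gives (b), since $k+1=|X|+2$.

It remains to recognize fast classes. We may forget the names of the $m=k2^k$ tokens and record only their number in each cell. A spreading end component projects to one of this quotient. Conversely, play uniformly at random in a spreading end component of the quotient, assigning the named tokens by a fixed rule. Every bottom component of the resulting chain contains a lift of the witnessing path.

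The quotient is larger than $K^=$ by a factor $(m+1)^{O(k)}=2^{O(k^2)}$. Compute its maximal end components. Search each for a witnessing path, keeping track of the set of descendants. Together with the almost-sure reachability test above, this takes exponential time.
\end{proof}

In case (a), error $\varepsilon$ is achieved with $\log\kappa=O(\log(1/\varepsilon))$ bits. In case (b), it requires $\log\kappa\ge\varepsilon^{-\Omega(1)}$. By Theorem~\ref{thm:limit}, $O(1/\varepsilon)$ bits always suffice. The slow case needs randomness in the environment.

\begin{corollary}
If the environment is deterministic, case (a) holds.
\end{corollary}

\begin{proof}
Each $K^=$ contains an end component, and hence a path of any length $T$. This path has at most $(k+1)T$ pieces, each of which can be reached by a token from some initial cell. So $(k+1)T$ tokens make $T$ covering steps with certainty. By Lemma~\ref{lem:slow}, no class is slow.
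\end{proof}

\subsection{Every Integer Power of the Logarithm Occurs}

\begin{theorem}\label{thm:rates}
For every integer $j\ge1$, there are a two-state environment and a TRM with $2j+2$ clocks such that $g_\infty=1$ and, for all $\kappa\ge2$,
\[
(\log\kappa+3)^{-j}\ \le\ 1-g_\kappa\ \le\ (\log\kappa)^{-j}.
\]
\end{theorem}

\begin{proof}
The environment tosses a fair coin at every action. Labels reveal the action and the coin. The machine stores $j$ \emph{windows} $(l_i,r_i)\subseteq(0,1)$ and runs in rounds of length $P=9j+2$. We take $M=P$.

The agent chooses a \emph{level} $i\in\{1,\dots,j+1\}$ for each round, except that the first round has level $j+1$. All windows with index below $i$ are restored to $(0,1)$. If $i\le j$, the agent must also \emph{probe} window $i$ by naming a point $m$ strictly inside it. A coin then replaces this window by $(l_i,m)$ or $(m,r_i)$. Rounds of level at most $j$ pay $P$. There are no other rewards.

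\emph{The machine.} A clock $x_0$ measures time within the round. The closing action requires $x_0=P$, resets $x_0$, and names the next level. Put $o_i=9i-7$. In each round, window $i$ is recorded by a left action at time $o_i+3+l_i$ and a right action at time $o_i+6+r_i$. They reset the clocks $x_i$ and $y_i$, respectively.

A probe precedes them at time $o_i+m$ and resets the clock $y_0$. Its guard is $x_i>P-3\wedge y_i<P-6$, which says that $l_i<m<r_i$. The level and the coin of the probe select the guards of the left and right actions from the following table.
\[
\begin{array}{l|ccc}
 & \text{keep} & \text{replace by }m & \text{restore}\\ \hline
\text{left} & x_i=P & y_0=3 & x_0=o_i+3\\
\text{right} & y_i=P & y_0=6 & x_0=o_i+7
\end{array}
\]
Consecutive actions are at least two time units apart, so the schedule is feasible. The $\kappa$-policies that follow it are those that probe at multiples of $1/\kappa$.

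\emph{Upper bound on the error.} Probing as near the middle as possible allows $b=\lfloor\log\kappa\rfloor$ probes between two restorations of a window. Always choose the lowest level whose window has been probed fewer than $b$ times since its restoration, and level $j+1$ if there is none. This counts in base $b+1$. So one round in every $(b+1)^j\ge(\log\kappa)^j$ is unpaid.

\emph{Lower bound on the error.} Plays that enter the sink have average reward $0$, so consider the others. Each probe halves the expected width of its window, wherever the agent puts $m$. A window always has width at least $1/\kappa$. Given the past at a restoration, the probability of at least $t$ probes before the next restoration is thus at most $\kappa2^{-t}$.

The number of these probes is less than $\kappa$ and has conditional mean at most $\log\kappa+2$. By the strong law, rounds of level at least $i$ are asymptotically at most $\log\kappa+3$ times as numerous as rounds of level above $i$. Multiplying over $i=1,\dots,j$ shows that unpaid rounds have lower density at least $(\log\kappa+3)^{-j}$.
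\end{proof}

\section{Technical Discussion of Related Work}\label{sec:discussion}

\subsection{Comparison with Work on Timed Automata}
\begin{itemize}
\item The tokens of Lemma~\ref{lem:tokens}(a) are the digitizations of a run in the sense of Henzinger, Manna and Pnueli~\cite{hmp}. We consider all of them together, so that strict guards become a covering constraint.
\item The descent relation is the orbit graph of Puri~\cite{puri}. Basset and Asarin~\cite{ba} use orbit graphs to separate thin from thick timed languages. Their dichotomy concerns the volume of a language. Theorem~\ref{thm:gap} concerns optimal control under random outcomes. The agent chooses how often to use each precision-consuming action, and this produces the rates of Theorem~\ref{thm:rates}.
\end{itemize}

\subsection{Comparison with Work on Population Control and Constrained MDPs}
\begin{itemize}
\item Lemma~\ref{lem:game} replaces a boundedness condition by an $\omega$-regular one and recovers a bound from finite memory. We take this idea from the capacity game of Bertrand et al.~\cite{population}. Exibard, Filiot and Khalimov~\cite{efk} use a similar argument for register games over the natural numbers.
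\item Almagor, Kupferman and Velner~\cite{akv} optimize expected mean cost subject to a parity condition on all plays, including for finite-memory policies. Combining sure and almost-sure requirements in one game, and alternating long profitable phases with repairs, are familiar from that setting. The bounds in terms of $\kappa$ require Lemmas~\ref{lem:recover}, \ref{lem:fast} and~\ref{lem:slow} in addition.
\end{itemize}

\section{Conclusion}

For finite environments and deterministic TRMs with unit action durations and bounded delays, the long-run value available to discretized policies is given by a finite abstraction. It is the corner-point abstraction, with the requirement that eventually only sustainable actions are used. Finding these actions needs only the support of the environment. Uniform grids approach this value at least polynomially fast or only polylogarithmically fast, and one can decide which.

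Several questions remain. We do not compute the exact exponent in either case of Theorem~\ref{thm:gap}. The largest exponent possible in case (b) lies between a linear and an exponential function of the number of clocks. It would also be useful to have a model-free algorithm that learns on the finite abstraction while it discovers the support.

\end{document}
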